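# Smooth Verification Functions for Nonconvex Infinite-Horizon Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when optimality on an infinite horizon can be certified by a single classical subsolution of the Hamilton–Jacobi–Bellman equation that satisfies a transversality condition at infinity. The data are $C^1$ or $C^{1,1}$ in time and state, the dynamics grow at most linearly, the control set is compact, there are no state constraints, and the value function is locally bounded below. No convexity, controllability or discounting is assumed. A verification function of class $C^1$ (respectively $C^{1,1}$) exists if and only if the value function has a Fréchet (respectively proximal) subgradient at the initial point for which the adjoint arcs of nearly optimal processes satisfy a graph condition. When the value function is semiconcave, as it is for bounded data with a dominating discount, this holds at almost every initial state. An adjoint inequality of the Zeidan–Sagara type is then necessary as well as sufficient for optimality. The class $C^{1,1}$ cannot be replaced by $C^2$, even for $C^\infty$ data.

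**Key Words:** Verification function; Infinite horizon; Adjoint inequality; Transversality condition; Semiconcavity; Necessary and sufficient conditions.

**MSC2020:** 49K15, 49L20, 49L25.

## 1 Introduction

The classical way to prove that a process is optimal, due to Carathéodory and developed by Krotov [18], is to exhibit a verification function. This is a continuously differentiable subsolution of the Hamilton–Jacobi–Bellman (HJB) equation for which equality holds along the process. On an infinite horizon a transversality condition is added. The sufficiency theorem of Zeidan [27] and its infinite-horizon version by Sagara [23, Theorem 4.1] follow this method with a function that is quadratic in the state. Sagara sought conditions that are necessary as well as sufficient, and his characterizations require convexity. For further necessary conditions on an infinite horizon, see Cannarsa and Frankowska [7], Frankowska and Sagara [15] and Khlopin [17]. For further sufficient ones, see Blot and Hayek [6] and Belyakov [3].

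Without convexity, the question is whether a verification function exists at all. The value function is usually not differentiable, and two substitutes have been developed. One gives up smoothness: Clarke and Vinter [10] obtained Lipschitz verification functions under a calmness hypothesis. The other gives up exactness: Vinter and Lewis [25] and Vinter [24] characterized optimality by a sequence of smooth subsolutions. This duality underlies the numerical method of Lasserre et al. [20], but the dual supremum is not attained in general (see [22]).

Exact smooth subsolutions are known in weak KAM theory. Fathi and Siconolfi [12, 13] constructed critical subsolutions of class $C^1$ for coercive Hamiltonians, and Bernard [4] obtained the optimal class $C^{1,1}$ for Tonelli Hamiltonians. For discrete time, see Bernard and Zavidovique [5]. The Hamiltonian of a control system, however, is in general neither coercive, nor strictly convex, nor differentiable. Its Lax–Oleinik semigroups do not have the regularizing effect on which Bernard's proof rests.

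This paper settles the existence question for problems with $C^1$ or $C^{1,1}$ data, dynamics of linear growth, a compact control set and no state constraints. These hypotheses on the data are stronger than those of [23], but our main theorem needs no discounting or Lipschitz continuity of the value function.

We first prove that a subsolution of class $C^1$ or $C^{1,1}$ can be inserted between a semiconvex subsolution and a semiconcave one (Theorem 3.1). We then give a necessary and sufficient condition for the existence of a verification function of either class (Theorem 4.1). It asks for a subgradient of the value function at the initial point, and for nearly optimal processes that pass close to each other to have close adjoint vectors. The value function is assumed only to be locally bounded below, which is itself necessary.

Finally, we show that the second requirement is automatic in three standard situations (Theorem 5.1). When the value function is semiconcave, the classical sufficient condition is therefore necessary at almost every initial state (Theorem 5.2). No Legendre condition, uniqueness of the minimizer or switching structure is needed. One example shows that $C^2$ verification functions, and the quadratic ones of [23, Theorem 4.1], can fail to exist on an open set of initial states. Another shows that the second requirement cannot be dropped in general.

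## 2 Preliminary

Points of $\mathbb R^N$, $N=1+n$, are written $z=(t,x)$. Two cases are treated together. The symbol $\mathscr C$ stands either for $C^1$ or for $C^{1,1}$, the class of functions with a locally Lipschitz gradient. The terms *modulus*, *subgradient*, *semiconvex* and *semiconcave* depend on the case, as follows.

In the case $C^1$, a *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Every bounded function that vanishes and is continuous at $0$ is majorized by one. In the case $C^{1,1}$, a modulus is a function $\omega(r)=Cr$ with $C\ge0$. In both cases $\omega(cr)\le c\,\omega(r)$ for $c\ge1$, and
$$\Theta_\omega(h):=2\int_0^{|h|}\omega(r)\,dr\ \ge\ |h|\,\omega(|h|)$$
is of class $\mathscr C$ and vanishes at $0$ together with its gradient.

A vector $\xi$ is a *subgradient* of $w$ at $z$ if $w(z)$ is finite and, for some modulus $\omega$ and some $\delta>0$:
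$$w(z+h)\ge w(z)+\langle\xi,h\rangle-|h|\,\omega(|h|)\quad\text{for }|h|\le\delta. \tag{2.1}$$
These are the Fréchet subgradients in the case $C^1$ and the proximal subgradients in the case $C^{1,1}$.

A real function $w$ is *semiconvex* if it has a subgradient at every point, with $\omega$, $\delta$ and a bound on $|\xi|$ that are uniform on compact sets. It is *semiconcave* if $-w$ is semiconvex. Semiconvex functions are locally Lipschitz, and they are stable under addition and under multiplication by nonnegative smooth functions. To prove semiconvexity, it suffices to obtain (2.1) with $w(z)-\varepsilon$ in place of $w(z)$ and with bounds independent of $\varepsilon>0$, because one can pass to a cluster point of the vectors $\xi$. A general reference is Cannarsa and Sinestrari [8].

Given $z_0=(t_0,x_0)$, the problem is:
$$
\begin{aligned}
\min\ &\int_{t_0}^\infty L(t,x(t),u(t))\,dt\\
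\text{s.t. }&\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\quad\text{a.e. }t\ge t_0,\\
&x(t_0)=x_0 .
\end{aligned}\tag{P}
$$
Its Hamiltonians are $H_P(t,x,u,p)=\langle p,f(t,x,u)\rangle-L(t,x,u)$ and $H=\max_{u\in U}H_P$. The following hypothesis is in force throughout.

**Hypothesis 2.1.**

(i) $U\subset\mathbb R^m$ is nonempty and compact.

(ii) $f$, $L$, $D_zf$ and $\nabla_zL$ are continuous on $\mathbb R^N\times U$. In the case $C^{1,1}$, $D_zf$ and $\nabla_zL$ are also locally Lipschitz in $z$, uniformly in $u$.

(iii) $|f(t,x,u)|\le c(t)(1+|x|)$ for a continuous function $c$.

Data given only for $t\ge0$ can be extended by the reflection $3f(-t,x,u)-2f(-2t,x,u)$, and likewise for $L$.

We treat time as a state variable and put $g=(1,f)$. A *control* is a measurable function $u:[0,\infty)\to U$ of the elapsed time $s$. Let $\Phi^u_s(y)$ be the solution of $\dot z=g(z,u(s))$ with $z(0)=y$, and put
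$$\Lambda^u_s(y)=\int_0^sL(\Phi^u_r(y),u(r))\,dr .$$
Each $\Phi^u_s$ is a diffeomorphism of $\mathbb R^N$. We use the following consequence of Gronwall's inequality without further mention. On a compact set, $\Phi^u_s$, $(\Phi^u_s)^{-1}$, $\Lambda^u_s$ and their first derivatives are bounded, and these derivatives have a common modulus of continuity, uniformly in $u$ and in $s$ from a bounded interval.

A *process* is a pair $\pi=(y,u)$, and its arc is $z_\pi(s)=\Phi^u_s(y)$. It is *admissible* if $L(z_\pi(\cdot),u(\cdot))$ is integrable on $[0,\infty)$, and then $J(\pi)$ denotes the integral. The value $V(y)$ is the infimum of $J$ over the admissible processes starting at $y$, with $\inf\emptyset=+\infty$.

A function $w$ is a *subsolution* if
$$w\le\Lambda^u_s+w\circ\Phi^u_s\quad\text{for every control }u\text{ and every }s\ge0. \tag{2.2}$$
The value function is a subsolution, and so are suprema and infima of subsolutions. For $w\in C^1$, (2.2) is equivalent to $\langle\nabla w,g\rangle+L\ge0$ on $\mathbb R^N\times U$, that is, to $H(t,x,-\nabla_xw)\le w_t$. The smallest subsolution above $\alpha$ and the largest subsolution below $\beta$ are:
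$$\alpha^\uparrow=\sup_{u,s}\ (\alpha-\Lambda^u_s)\circ(\Phi^u_s)^{-1},\qquad \beta^\downarrow=\inf_{u,s}\ (\Lambda^u_s+\beta\circ\Phi^u_s).$$

**Lemma 2.1.** *Let $\alpha$ be semiconvex. Then $\alpha^\uparrow$ is semiconvex if either*

(a) *some subsolution $\ell\le\alpha$ equals $\alpha$ outside a compact set; or*

(b) *some continuous real subsolution $v$ satisfies $v(z)-\alpha(z)\to\infty$ as $|z|\to\infty$.*

*If $\beta$ is semiconcave and some subsolution $v\ge\beta$ equals $\beta$ outside a compact set, then $\beta^\downarrow$ is semiconcave.*

*Proof.* Let $z=\Phi^u_s(y)$ range over a compact set $K$. If $|y|$ is large, then $\alpha(y)-\Lambda^u_s(y)\le\alpha(z)$. Indeed, the left-hand side is at most $\ell(z)$ under (a), and at most $v(z)-(v-\alpha)(y)$ under (b). Since $\alpha(z)$ is the term with $s=0$, the supremum on $K$ may be restricted to bounded $s$. The corresponding functions $(\alpha-\Lambda^u_s)\circ(\Phi^u_s)^{-1}$ lie below $\alpha^\uparrow$ everywhere. On $K$ they are uniformly bounded and satisfy (2.1) with uniform constants. Hence $\alpha^\uparrow$ is semiconvex. The argument for $\beta^\downarrow$ is symmetric. □

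**Lemma 2.2.** *There exists a subsolution of class $C^\infty$ on $\mathbb R^N$.*

*Proof.* Take a smooth $\beta(t)$ with $\beta(0)=0$ and $\beta'\ge1+2c$, and put $\tau_\pm(z)=\frac12\log(1+|x|^2)\pm\beta(t)$. Along every arc, $\dot\tau_+\ge1$ and $\dot\tau_-\le-1$. The function $\tau=\max(\tau_+,\tau_-)$ has compact sublevel sets. So there is a smooth nondecreasing $G$ with $G'(\tau(z))\ge|L(z,u)|$ for all $(z,u)$. Then $G\circ\tau_+-G\circ\tau_-$ is a subsolution. □

## 3 Smooth Subsolutions

### 3.1 Insertion Theorem

**Theorem 3.1.** *Under Hypothesis 2.1, let $\ell$ be a semiconvex subsolution and $v$ a semiconcave subsolution with $\ell\le v$. Then there is a subsolution $W$ of class $\mathscr C$ with $\ell\le W\le v$.*

For $f=0$ and $L=0$, this contains the lemma of Ilmanen [16] on $\mathbb R^n$ (see also Fathi and Zavidovique [14]). The difficulty is that $\ell$ and $v$ may touch, so the HJB inequality has no slack to absorb the error of a mollification or a partition of unity.

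**Corollary 3.1.** *Let $v$ be a semiconcave subsolution with a subgradient $\zeta$ at $z_0$. Then there is a subsolution $W\le v$ of class $\mathscr C$ with $W(z_0)=v(z_0)$ and $\nabla W(z_0)=\zeta$.*

*Proof.* For a suitable modulus, $v(z_0)+\langle\zeta,z-z_0\rangle-\Theta_\omega(z-z_0)$ lies below $v$ near $z_0$. Join it by a cutoff to a smooth function lying below $v-|z|^2$. This gives $\alpha\le v$ of class $\mathscr C$, with $\alpha(z_0)=v(z_0)$ and $\nabla\alpha(z_0)=\zeta$, to which Lemma 2.1(b) applies. Insert $W$ between $\alpha^\uparrow$ and $v$. Then $W-\alpha\ge0$ vanishes at $z_0$. □

### 3.2 Auxiliary Result

We first work locally. As in Kryštof's version of Ilmanen's lemma [19], we take a largest semiconvex minorant, here among subsolutions. We then compare it with averages of its translates, a device used for envelopes by Bedford and Taylor [2]. The penalty on the translation is chosen affine and decreasing in time. Being affine, it preserves semiconvexity. Being decreasing, it restores the subsolution property.

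**Lemma 3.1.** *Every point has a bounded open neighborhood $Q$, depending only on $f$, with the following property. For all $\ell$ and $v$ as in Theorem 3.1, there is a function $w$ of class $\mathscr C$ on $Q$ such that $\ell\le w\le v$ on $Q$ and:*
$$w(y)\le\Lambda^u_s(y)+w(\Phi^u_s(y))\quad\text{whenever }y\in Q\text{ and }\Phi^u_s(y)\in Q. \tag{3.1}$$

*Proof.* [Step 1]: We localize the data. Let the point be the origin. Fix a smooth compactly supported $\eta$ equal to $1$ on $\{|t|\le1,\ |x|\le3\}$. Let $c_f\ge1$ bound both $|\eta f|$ and the Lipschitz rank of $\eta f$ in $z$. Put $\tau=1/(28c_f)$ and:
$$Q=\{|t|<\tfrac\tau3,\ |x|<1\},\quad Q_0=\{|t|\le\tfrac\tau3,\ |x|\le2\},\quad Q_1=\{|t|<\tfrac{2\tau}3,\ |x|<3\}.$$
Take a smooth $\kappa\ge0$ that equals $1$ on $Q_1$ and has compact support in $\{|t|<\tau\}$. Take a smooth $\chi\ge0$ that equals $0$ on $Q_0$ and $1$ outside $Q_1$.

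For large $M$, the Lipschitz function $\kappa\ell$ is a subsolution for the data $(\eta f,\ \eta L+M\chi)$. To see this, differentiate it along an arc. At times when the arc is in $Q_1$, the required inequality follows from that for $\ell$. At other times the derivative is bounded and $\chi=1$.

An arc starting in $Q$ stays in $Q_0$ as long as $t\le\tau/3$, and the two sets of data agree on $Q_0$. It therefore suffices to find a subsolution for the new data that lies between $\kappa\ell$ and $\kappa v$ and is of class $\mathscr C$ on $Q$. For the rest of the proof we use the new data and write $\ell,v$ for $\kappa\ell,\kappa v$. Thus $\ell=v=0$ for $|t|\ge\tau$.

All bounds are now global. Write $\delta_h\phi(z)=\frac12[\phi(z+h)+\phi(z-h)]-\phi(z)$. There is a modulus $\omega$ such that, with $\theta(h)=|h|\omega(|h|)$, the function $\phi=\ell$ has the property:
$$\text{for every }z\text{ there is }\xi\text{ with }\ \phi(z+h)\ge\phi(z)+\langle\xi,h\rangle-\theta(h)\ \text{ for }|h|\le\tau, \tag{3.2}$$
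and such that, for all $h$, all $u$ and all $s\in[0,1]$:
$$\delta_hv\le\theta(h),\qquad|\delta_h\Phi^u_s|\le s\,\theta(h),\qquad|\delta_h\Lambda^u_s|\le s\,\theta(h). \tag{3.3}$$
For the last two estimates, write
$$\Phi^u_s(z\pm h)=\Phi^u_s(z)+e(s)\pm h(s),\quad\text{so that }e(s)=\delta_h\Phi^u_s(z). \tag{3.4}$$
Then $|h(s)|\le \exp(c_fs)|h|$, $e(0)=0$ and $|\dot e|\le c_f|e|+|h(s)|\,\omega_g(|h(s)|)$, where $\omega_g$ is a modulus for $D_zg$. Gronwall's inequality gives the estimate for $\Phi^u_s$. Substituting (3.4) into $L$ gives the one for $\Lambda^u_s$.

[Step 2]: Let $\mathscr F$ be the family of subsolutions $\phi$ that satisfy (3.2) and $\ell\le\phi\le v$. It contains $\ell$. Put $w=\sup\mathscr F$. The members of $\mathscr F$ are uniformly bounded, so (3.2) with $|h|=\tau$ bounds their vectors $\xi$ uniformly. Hence $w$ satisfies (3.2), belongs to $\mathscr F$, and is globally Lipschitz, say of rank $c_w$.

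Choose $A\ge\max\{1/\tau,\ 2(1+c_w)\}$ and put $\gamma(t)=A(4\tau-t)$. Then $1\le\gamma\le7A\tau$ for $|t|<3\tau$. Define:
$$w^*(z)=\sup_{h\in\mathbb R^N}\Big\{\tfrac12[w(z+h)+w(z-h)]-\gamma(t)\theta(h)\Big\}\quad\text{for }|t|<3\tau,$$
and $w^*=0$ elsewhere. The choice $h=0$ and (3.3) give $w\le w^*\le v$. In particular, $w^*=w=0$ for $|t|\ge\tau$.

[Step 3]: We show that $w^*\in\mathscr F$. At a point with $|t|\ge2\tau$, (3.2) holds with $\xi=0$. At a point with $|t|<2\tau$, the closed ball of radius $\tau$ lies in $\{|t|<3\tau\}$. Each function of $z$ inside the supremum satisfies (3.2), because $w$ does and $\gamma$ is affine. Along a maximizing sequence their vectors $\xi$ are bounded, since these functions lie below the bounded function $w^*$ on the ball. A cluster point gives (3.2) for $w^*$.

Next let $z=(t,x)$ and $z'=\Phi^u_s(z)$ both lie in $\{|t|<3\tau\}$, so that $s<1$. Apply (2.2) for $w$ at $z+h$ and $z-h$, and use (3.3) and (3.4):
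$$
\begin{aligned}
\tfrac12[w(z+h)+w(z-h)]&\le\Lambda^u_s(z)+\tfrac12[w(z'+h(s))+w(z'-h(s))]+(1+c_w)s\,\theta(h)\\
&\le\Lambda^u_s(z)+w^*(z')+\big[\gamma(t+s)\exp(2c_fs)+(1+c_w)s\big]\theta(h).
\end{aligned}
$$
The derivative of $\gamma(t+s)\exp(2c_fs)$ in $s$ is at most $(14c_f\tau-1)A=-A/2\le-(1+c_w)$. So the last bracket is at most $\gamma(t)$, and $w^*(z)\le\Lambda^u_s(z)+w^*(z')$.

Every arc of finite duration splits into finitely many pieces, each lying in $\{|t|<3\tau\}$ or in $\{|t|\ge\tau\}$. On the latter set $w^*=w$. Hence $w^*$ is a subsolution, and $w^*\in\mathscr F$.

[Step 4]: By maximality, $w^*=w$. Thus $\delta_hw\le7A\tau\,\theta(h)$ for $|t|<3\tau$. Combining this with (3.2) for $h$ and $-h$ yields, with $C=1+14A\tau$:
$$|w(z+h)-w(z)-\langle\xi,h\rangle|\le C\theta(h)\quad\text{for }|t|<3\tau,\ |h|\le\tau .$$
So $w$ is differentiable there. Let $z,z'\in Q$ with $r=|z-z'|\le\tau/2$, and let $|h|=r$. Expand $w(z')$ and $w(z'+h)$ at $z$, and $w(z'+h)$ at $z'$. This gives $|\langle\nabla w(z)-\nabla w(z'),h\rangle|\le6Cr\,\omega(r)$. Hence $w$ is of class $\mathscr C$ on $Q$. □

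### 3.3 Proof of Theorem 3.1

We bring $\ell$ and $v$ together on one neighborhood at a time. Let $Q$ and $w$ be as in Lemma 3.1, and let $Q'$ be open with closure in $Q$. Take a smooth $\kappa$ with $0\le\kappa\le1$ that equals $1$ on $Q'$ and has compact support in $Q$. Put:
$$\alpha=(1-\kappa)\ell+\kappa w,\qquad\beta=(1-\kappa)v+\kappa w .$$
Then $\alpha$ is semiconvex, $\beta$ is semiconcave, $\ell\le\alpha\le\beta\le v$ everywhere, and $\alpha\le w\le\beta$ on $Q$.

We claim that $\alpha(y)\le\Lambda^u_s(y)+\beta(z)$ whenever $z=\Phi^u_s(y)$. If both points lie in $Q$, this follows from (3.1). If $y\notin Q$, it follows from $\alpha(y)=\ell(y)$ and (2.2) for $\ell$. If $z\notin Q$, it follows from $\beta(z)=v(z)$ and (2.2) for $v$. Thus $\alpha^\uparrow\le\beta$, and therefore:
$$\ell\le\alpha\le\alpha^\uparrow\le\beta^\downarrow\le\beta\le v .$$
By Lemma 2.1, the pair $(\alpha^\uparrow,\beta^\downarrow)$ again satisfies the hypotheses of the theorem. Both of its members equal $w$ on $Q'$.

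The neighborhoods $Q$ do not depend on the pair. So we can fix in advance countably many sets $Q_j'\subset Q_j$ of this kind such that the $Q_j'$ cover $\mathbb R^N$. Applying the construction to them in turn gives subsolutions
$$\ell\le\ell_1\le\ell_2\le\dots\le v_2\le v_1\le v$$
such that $\ell_j=v_j$ on $Q'_j$, and this function is of class $\mathscr C$ there. The subsolution $W=\sup_j\ell_j$ equals $\ell_j$ on $Q'_j$, so it is of class $\mathscr C$. □

## 4 Existence of Verification Functions

### 4.1 Existence Theorem

**Definition 4.1.** A function $W\in C^1(\mathbb R^N)$ is a *verification function at $z_0$* if

(a) $H(t,x,-\nabla_xW(t,x))\le W_t(t,x)$ for every $(t,x)$;

(b) $\limsup_{s\to\infty}W(z_\pi(s))\le0$ for every admissible process $\pi$;

(c) $W(z_0)=V(z_0)$.

Under (a) and (b), every admissible $\pi=(y,u)$ satisfies:
$$J(\pi)-W(y)=\int_0^\infty\big[\langle\nabla W,g\rangle+L\big](z_\pi(s),u(s))\,ds+\lim_{s\to\infty}\big(-W(z_\pi(s))\big), \tag{4.1}$$
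and both terms on the right are nonnegative. Hence $W\le V$. Conversely, $W\le V$ implies (b), because $V(z_\pi(s))$ is at most the tail of a convergent integral. A verification function is thus a $C^1$ subsolution that lies below $V$ and touches it at $z_0$. It can exist only if $V$ is locally bounded below and $V(z_0)$ is finite.

Fix $\zeta\in\mathbb R^N$. For a process $\pi=(y,u)$, let $q_\pi$ solve the adjoint equation:
$$-\dot q=D_zg(z_\pi,u)^*q+\nabla_zL(z_\pi,u),\qquad q(0)=\zeta .$$
The last $n$ components of $-q_\pi$ solve the usual equation $-\dot p=\nabla_xH_P$. Differentiation in $s$ shows that:
$$D\Phi^u_s(y)^*q_\pi(s)=\zeta-\nabla\Lambda^u_s(y). \tag{4.2}$$
For admissible $\pi$, define:
$$\Delta(\pi)=J(\pi)-V(z_0)-\langle\zeta,y-z_0\rangle,\qquad\sigma(\pi)=|y-z_0|+\sqrt{\Delta(\pi)^+}.$$
Thus $\sigma(\pi)=0$ exactly when $\pi$ is a minimizing process for (P). Let $\mathscr A_R$ be the set of admissible processes with $|y-z_0|\le R$.

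**Theorem 4.1.** *Under Hypothesis 2.1, let $V$ be locally bounded below and finite at $z_0$. There is a verification function $W$ at $z_0$ of class $\mathscr C$ with $\nabla W(z_0)=\zeta$ if and only if the following conditions hold.*

(i) *$\zeta$ is a subgradient of $V$ at $z_0$.*

(ii) *There is $R>0$ such that, for every $S>0$, some modulus $\omega$ satisfies*
$$|q_\pi(s)-q_{\pi'}(s')|\le\omega\big(|z_\pi(s)-z_{\pi'}(s')|+\sigma(\pi)+\sigma(\pi')\big)$$
*for all $\pi,\pi'\in\mathscr A_R$ and $s,s'\in[0,S]$.*

We call (ii) the *graph condition*, by analogy with the graph theorem of Mather [21]. No uniformity in $S$ is required. The value function may be discontinuous or take the value $+\infty$, and a minimizing process need not exist.

### 4.2 Perturbed Problem

Corollary 3.1 does not apply to $V$ itself. We replace $V$ by the value function of a perturbed problem in which the state may make small jumps at a price. The jumps make the value semiconcave, and the graph condition lets us price them so that the value at $z_0$ is unchanged. The idea of pricing a perturbation of the dynamics in this way comes from Clarke and Vinter [11] and is used in [23, Section 3.2], where the price is built from generalized gradients of a Lipschitz value function.

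**Lemma 4.1.** *Under the hypotheses of Theorem 4.1, conditions (i) and (ii) imply that there is a semiconcave subsolution $v\le V$ with $v(z_0)=V(z_0)$ that has $\zeta$ as a subgradient at $z_0$.*

*Proof.* By translation, let $z_0=0$. Shrink $R$ so that $R\le1$ and, for a modulus $\omega_0$:
$$\Delta(\pi)\ge-|y|\,\omega_0(|y|)\quad\text{for }\pi=(y,u)\in\mathscr A_R . \tag{4.3}$$
Put $\theta(r)=r\omega_0(r)+2r^2$ and
$$F^u_s=(\langle\zeta,\cdot\rangle-\Lambda^u_s)\circ(\Phi^u_s)^{-1}.$$
By (4.2), $\nabla F^u_s(z_\pi(s))=q_\pi(s)$.

[Step 1]: We choose the prices. Let $D_1,D_2,\dots$ be the closed unit cubes of the integer lattice in $\mathbb R^N$, and let $D_k'$ be the closed $1$-neighborhood of $D_k$. Put $T_k=\max_{D_k}|t|$ and $S_k=T_k+k+1$.

For $a\in D_k$, take a sequence in the nonempty set $\mathscr A_R\times[0,S_k]$ along which $|z_\pi(s)-a|+\sigma(\pi)$ tends to its infimum. Let $\Xi_k(a)$ be a cluster point of the corresponding vectors $q_\pi(s)$. The map $\Xi_k$ is bounded. By the graph condition with $S=S_k$:
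$$|q_\pi(s)-\Xi_k(a)|\le\omega\big(2|z_\pi(s)-a|+2\sigma(\pi)\big)\quad\text{on }\mathscr A_R\times[0,S_k].$$
The gradients $\nabla F^u_s$ with $s\le S_k$ have a common modulus on compact sets. Hence there is a modulus $\omega_k$ such that:
$$|\nabla F^u_s(z)-\Xi_k(a)|\le\omega_k\big(|z-a|+|z_\pi(s)-a|+\sigma(\pi)\big) \tag{4.4}$$
for $a\in D_k$, $z\in D_k'$, $\pi=(y,u)\in\mathscr A_R$ and $s\le S_k$.

Let $C_k\ge1$ bound $|\Xi_k|$ and the Lipschitz ranks of $(\Phi^u_s)^{-1}$ and $F^u_s$ on $D'_k$, for all $u$ and all $s\le S_k$. Put $r_k=2^{-k-1}R/C_k$, so that $\sum_kC_kr_k=R/2$.

There is a modulus $\nu_k$ such that:
$$r\,\omega_k(d)\le2^{-k}d^2/3+r\,\nu_k(r)\quad\text{for }0\le r\le1,\ d\ge0. \tag{4.5}$$
In the case $C^{1,1}$ this is Young's inequality. In the case $C^1$, the function $\sup_{d\ge0}\{\omega_k(d)-2^{-k}d^2/(3r)\}$ is bounded on $(0,1]$ and tends to $0$ with $r$.

Define the modulus $\mu_k(r)=\nu_k(r)+\theta(2^{k+1}C_kr)/r$ and the penalty:
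$$P_k(h)=\Theta_{\mu_k}(h)+\frac{|h|^2}{r_k^2-|h|^2}\quad\text{for }|h|<r_k .$$
It is of class $\mathscr C$, vanishes at $0$, tends to $+\infty$ as $|h|\to r_k$, and satisfies:
$$P_k(h)\ge|h|\,\nu_k(|h|)+\theta(2^{k+1}C_k|h|). \tag{4.6}$$

[Step 2]: A *broken process* $\Gamma$ starts at a point $y_0$ and follows $\dot z=g(z,u(s))$, except for finitely many jumps at elapsed times $0\le s_1\le\dots\le s_l$, where $l\ge0$. The $i$th jump carries an index $k_i$ and leads from the current position $z_i$ to a point $y_i\in D_{k_i}$. We require that the indices be distinct, that $h_i:=y_i-z_i$ satisfy $|h_i|<r_{k_i}$, and that the running cost be integrable. Denote its integral by $J(\Gamma)$ and put:
$$\hat J(\Gamma)=J(\Gamma)+\sum_{i=1}^l\big[P_{k_i}(h_i)-\langle\Xi_{k_i}(y_i),h_i\rangle\big].$$
Let $\hat V(y_0)$ be the infimum of $\hat J$ over the broken processes starting at $y_0$. Then $\hat V\le V$. Also $\hat V$ is a subsolution, since an unbroken arc can be placed in front of any broken process.

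The jumps have total length at most $1/2$, so comparison of time coordinates gives:
$$s_i\le T_{k_i}+|y_0|+\tfrac12 . \tag{4.7}$$
In particular, $s_i\le S_{k_i}$ whenever $k_i\ge|y_0|$.

Put $s_0=0$. Let $\gamma_j$ be the unbroken arc with control $u$ and $\gamma_j(s_j)=y_j$, so that $\gamma_{j-1}(s_j)=z_j$. Let $\pi=(y,u)$ be the process whose arc is $\gamma_l$. It agrees with $\Gamma$ after $s_l$ and is therefore admissible. By the choice of $C_k$:
$$|\gamma_j(s)-\gamma_{j-1}(s)|\le C_{k_j}|h_j|\quad\text{for }s\le s_j,\text{ provided }s_j\le S_{k_j}. \tag{4.8}$$
The quantity $F^u_s(z(s))+\int_0^sL$ is constant between jumps. Evaluating it after $s_l$ for both $\Gamma$ and $\pi$, we obtain:
$$J(\Gamma)-\langle\zeta,y_0\rangle=J(\pi)-\langle\zeta,y\rangle+\sum_{i=1}^l\big[F^u_{s_i}(y_i)-F^u_{s_i}(z_i)\big]. \tag{4.9}$$

[Step 3]: For every $M$ there is a constant $c_M$ such that:
$$\hat J(\Gamma)\ge-c_M+\sum_{i=1}^lP_{k_i}(h_i)\quad\text{whenever }|y_0|\le M. \tag{4.10}$$
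Indeed, the jumps with $k_i\ge M$ contribute at most $\sum_kC_kr_k\le1/2$ to $|y-y_0|$, and at most $1/2$ to the absolute value of the sum in (4.9). There are at most $M$ other jumps. Their positions are bounded in terms of $M$, and so are their times, by (4.7). Hence $|y|$ and the sum in (4.9) are bounded in terms of $M$. The terms containing $\Xi_{k_i}$ total at most $1/2$ in absolute value. Since $J(\pi)\ge V(y)$ and $V$ is locally bounded below, (4.10) follows.

[Step 4]: We prove that:
$$\hat V(y_0)\ge V(0)+\langle\zeta,y_0\rangle-\theta(2|y_0|)\quad\text{for }|y_0|\le R/2. \tag{4.11}$$
For such $y_0$, we have $s_i\le S_{k_i}$ for every jump. Put $b=\sum_iC_{k_i}|h_i|\le R/2$. Summing (4.8) over $j>i$ gives:
$$|y-y_0|\le b,\qquad|h_i|+|z_\pi(s_i)-y_i|\le b\quad(1\le i\le l).$$
In particular, $\pi\in\mathscr A_R$. Put $d=b+\sigma(\pi)$. Apply (4.4) with $a=y_i$ on the segment from $z_i$ to $y_i$:
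$$F^u_{s_i}(y_i)-F^u_{s_i}(z_i)-\langle\Xi_{k_i}(y_i),h_i\rangle\ge-|h_i|\,\omega_{k_i}(d).$$
The indices are distinct, so $\sum_i2^{-k_i}\le1$. Hence (4.9), (4.5) and (4.6) yield:
$$\hat J(\Gamma)-V(0)-\langle\zeta,y_0\rangle\ge\Delta(\pi)-\frac{d^2}3+\sum_{i=1}^l\theta(2^{k_i+1}C_{k_i}|h_i|).$$
If there are jumps, then $b\le\max_i2^{k_i}C_{k_i}|h_i|$. So in all cases the last sum is at least $\theta(2b)$. On the other hand, $d^2/3\le b^2+|y|^2+\Delta(\pi)^+$, and (4.3) gives:
$$\Delta(\pi)-\frac{d^2}3\ge-|y|\,\omega_0(|y|)-|y|^2-b^2\ge-\theta(|y_0|+b)\ge-\theta(2|y_0|)-\theta(2b).$$
This proves (4.11).

[Step 5]: By Lemma 2.2, after adding a constant, there is a smooth subsolution $w_0$ with $w_0(0)>V(0)$. Put $v=\min(\hat V,w_0)$. This is a subsolution below $V$, and it is real-valued by (4.10). By (4.11), $v(0)=V(0)$ and $\zeta$ is a subgradient of $v$ at $0$.

It remains to prove semiconcavity. Let $z$ range over a compact set $K$; all bounds below depend only on $K$. If $v(z)=w_0(z)$, then $w_0$ supplies the required upper estimate. Otherwise, for $0<\varepsilon<1$, take a broken process $\Gamma$ from $z$ with $\hat J(\Gamma)\le v(z)+\varepsilon\le\max_Kw_0+1$. Choose $k$ with $z\in D_k$. Only finitely many such $k$ occur.

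Suppose that $\Gamma$ does not use the index $k$. From $z+h$ with $|h|\le r_k/2$, jump at once to $z$ with this index and then follow $\Gamma$. This gives:
$$v(z+h)\le v(z)+\varepsilon+\langle\Xi_k(z),h\rangle+P_k(-h).$$

Suppose that $k=k_i$ for some $i$. Then $s_1\le s_i$ is bounded by (4.7). Hence $z_1$ is bounded, and $k_1$ lies in a fixed finite set. By (4.10), $P_{k_1}(h_1)$ is bounded, so $r_{k_1}-|h_1|$ is bounded away from $0$. For $h$ in a fixed ball we may therefore start at $z+h$ and keep the control, the jump times, the indices and the points $y_1,\dots,y_l$. This gives $v(z+h)\le v(z)+\varepsilon+\psi(z+h)-\psi(z)$, where
$$\psi=\Lambda^u_{s_1}+P_{k_1}(y_1-\Phi^u_{s_1})+\langle\Xi_{k_1}(y_1),\Phi^u_{s_1}\rangle .$$
On a ball of fixed radius about $z$, the gradient of $\psi$ has a uniform bound and a uniform modulus.

In both cases the bounds are independent of $\varepsilon$, so $v$ is semiconcave. □

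### 4.3 Proof of Theorem 4.1

[Sufficiency]: Apply Corollary 3.1 to the function $v$ of Lemma 4.1.

[Necessity]: Condition (i) holds because $W\le V$ with equality at $z_0$. For (ii), take $R=1$ and fix $S$. Below, $\omega$ denotes a modulus that depends on $S$ and may be enlarged from line to line.

For $\pi=(y,u)\in\mathscr A_1$ and $s\le S$, write $\sigma=\sigma(\pi)$ and put $E=\Lambda^u_s+W\circ\Phi^u_s-W$. Then $E\ge0$ everywhere. Since $W\le V$:
$$E(y)\le J(\pi)-W(y)\le\Delta(\pi)+|y-z_0|\,\omega(|y-z_0|)\le\sigma^2+\sigma\,\omega(\sigma).$$
Moving from $y$ a distance $r\in(0,1]$ in the direction of $-\nabla E(y)$ shows that $|\nabla E(y)|\le E(y)/r+\omega(r)$. Take $r=\sigma$ if $0<\sigma\le1$, let $r\to0$ if $\sigma=0$, and use the boundedness of $\nabla E(y)$ if $\sigma>1$. In each case $|\nabla E(y)|\le\omega(\sigma)$. By (4.2):
$$\nabla E(y)=D\Phi^u_s(y)^*\big[\nabla W(z_\pi(s))-q_\pi(s)\big]+\zeta-\nabla W(y).$$
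Therefore:
$$|q_\pi(s)-\nabla W(z_\pi(s))|\le\omega(\sigma(\pi)). \tag{4.12}$$
Since $\nabla W$ has a modulus on compact sets, (ii) follows. □

## 5 Necessary and Sufficient Conditions for Optimality

### 5.1 Redundancy of the Graph Condition

A *relaxed control* is a measurable function with values in the probability measures on $U$. Its arc, adjoint arc and cost are defined by averaging the data (see Warga [26]).

**Theorem 5.1.** *Under Hypothesis 2.1, let $V$ be locally bounded below. Every subgradient of $V$ at $z_0$ is the gradient at $z_0$ of a verification function of class $\mathscr C$ in each of the following situations.*

(a) *$V$ is semiconcave.*

(b) *$\mathscr C=C^{1,1}$, $U$ is convex, $f$ and $L$ are $C^2$ in $(z,u)$, $f$ is affine in $u$, and $\nabla^2_{uu}L$ is positive definite.*

(c) *$\mathscr C=C^1$, $L\ge-\varphi(t)$ for $t\ge t_0$ with $\varphi\ge0$ integrable, and up to null sets only one relaxed control has cost at most $V(z_0)$ from $z_0$.*

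*Proof.* Part (a) is Corollary 3.1. For the other parts we verify the graph condition. Fix $S$. The pairs $(z_\pi,q_\pi)$ with $\pi\in\mathscr A_R$ are uniformly bounded and uniformly Lipschitz on $[0,S]$. Comparison of time coordinates gives $|s-s'|\le|z_\pi(s)-z_{\pi'}(s')|+\sigma(\pi)+\sigma(\pi')$. So it suffices to find a modulus with:
$$\max_{[0,S]}|q_\pi-q_{\pi'}|\le\omega(\sigma(\pi)+\sigma(\pi')). \tag{5.1}$$

(b) Put $G(z,q,u)=\langle q,g(z,u)\rangle+L(z,u)$. It is strongly convex in $u$, uniformly on compact sets. Hence its minimizer $u^*(z,q)$ over $U$ is locally Lipschitz, and on compact sets $G(z,q,u)-G(z,q,u^*)\ge c_0|u-u^*|^2$ with $c_0>0$.

Choose $R$ so that $\Delta\ge-C|y-z_0|^2$ on $\mathscr A_{2R}$. Let $\pi=(y,u)\in\mathscr A_R$, write $z,q$ for $z_\pi,q_\pi$, and let $D$ be the norm of $u-u^*(z,q)$ in $L^2(0,S)$. For $0<\varepsilon<1$, let $\tilde\pi=(\tilde y,\tilde u)$ agree with $\pi$ after $S$ and use the control $u+\varepsilon(u^*(z,q)-u)$ on $[0,S]$. Its arc $\tilde z$ is found by solving backward from $z(S)$, so $|\tilde z-z|\le C\varepsilon D$. For $\varepsilon$ below a threshold independent of $\pi$, we have $\tilde\pi\in\mathscr A_{2R}$. Integrating the derivative of $\langle q,\tilde z-z\rangle$ gives:
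$$
\begin{aligned}
\Delta(\tilde\pi)-\Delta(\pi)&=\int_0^S\big[G(\tilde z,q,\tilde u)-G(z,q,u)-\langle\nabla_zG(z,q,u),\tilde z-z\rangle\big]ds\\
&\le-c_0\varepsilon D^2+C\varepsilon^2D^2 .
\end{aligned}
$$
Also $\Delta(\tilde\pi)\ge-C(\sigma(\pi)^2+\varepsilon^2D^2)$ and $\Delta(\pi)\le\sigma(\pi)^2$. Fixing a small $\varepsilon$, we obtain $D\le C\sigma(\pi)$.

Thus $(z_\pi,q_\pi)$ starts within $\sigma(\pi)$ of $(z_0,\zeta)$ and solves the locally Lipschitz system
$$\dot z=g(z,u^*(z,q)),\qquad-\dot q=\nabla_zG(z,q,u^*(z,q))$$
with an error of at most $C\sigma(\pi)$ in $L^1(0,S)$. Gronwall's inequality gives (5.1) with a linear modulus.

(c) Let $\sigma(\pi_j)\to0$, so that $\limsup_jJ(\pi_j)\le V(z_0)$. Relaxed controls are weak* sequentially compact [26]. Along a convergent subsequence, the arcs, adjoint arcs and accumulated costs converge uniformly on bounded intervals. The bound $L\ge-\varphi$ shows that the limit has cost at most $V(z_0)$. So the limit is the unique control in the hypothesis, and the whole sequence $q_{\pi_j}$ converges to its adjoint arc. The left-hand side of (5.1) is therefore bounded and tends to $0$ with $\sigma(\pi)+\sigma(\pi')$. This gives the modulus. □

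Parts (b) and (c) impose no relation between discounting and the growth of the dynamics. If $V$ is lower semicontinuous, then it has proximal subgradients on a dense subset of $\{V<\infty\}$ (see Clarke et al. [9, Chapter 1]). Under (b), a $C^{1,1}$ verification function exists at each of these points.

### 5.2 Adjoint Inequality and Transversality Condition at Infinity

We now characterize optimality without convexity. Appendix A.2 derives the semiconcavity assumed here from a dominating discount. In this subsection processes are parametrized by $t$, as in (P).

**Theorem 5.2.** *Under Hypothesis 2.1, let $V$ be semiconcave and fix $t_0$. Let $X$ be the set of points at which $V(t_0,\cdot)$ is differentiable in the case $C^1$, or has a proximal subgradient in the case $C^{1,1}$. Then $X$ has full measure, and a verification function of class $\mathscr C$ at $(t_0,x_0)$ exists if and only if $x_0\in X$.*

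*For $x_0\in X$, an admissible process $(x(\cdot),u(\cdot))$ is minimizing for* (P) *if and only if there is a function $W$ of class $\mathscr C$ such that*

(i) $H(t,x,-\nabla_xW(t,x))\le W_t(t,x)$ *for every* $(t,x)$;

(ii) $H_P(t,x(t),u(t),-\nabla_xW(t,x(t)))=W_t(t,x(t))$ *a.e.* $t\ge t_0$;

(iii) $\lim_{t\to\infty}W(t,x(t))=0$;

(iv) $\limsup_{t\to\infty}W\le0$ *along every admissible process.*

*Proof.* By Theorem A.1, $V$ has a subgradient at $(t_0,x_0)$ if and only if $V(t_0,\cdot)$ has one at $x_0$. A semiconcave function has a Fréchet subgradient exactly where it is differentiable. The description of $X$ therefore follows from Theorems 4.1 and 5.1(a). The set $X$ has full measure by Rademacher's theorem in the case $C^1$, and by Alexandrov's theorem on second-order differentiability in the case $C^{1,1}$ (see [8]).

[Necessity]: Let $W$ be a verification function. The left-hand side of (4.1) vanishes for a minimizing process. Hence both terms on the right vanish, which gives (ii) and (iii).

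[Sufficiency]: Conditions (i) and (iv) give $W\le V$. By (ii), (iii) and (4.1), the cost of the process equals $W(t_0,x_0)$. □

Under Hypothesis A.1, we have $W\le V\le Ce^{-\rho t}/\rho$ for $t\ge0$. Condition (iv) can then be replaced by this upper bound on $W$, which refers to no other process.

To compare with [23], put $p(t)=-\nabla_xW(t,x(t))$. By (4.12), $p$ solves the adjoint equation. Define:
$$\mathscr R(t,h)=W(t,x(t)+h)-W(t,x(t))+\langle p(t),h\rangle .$$
Conditions (i) and (ii) give, for a.e. $t$ and all $h\in\mathbb R^n$ and $u'\in U$:
$$
\begin{aligned}
H_P\big(t,x(t)+h,u',p(t)-\nabla_h\mathscr R\big)\le{}&H_P(t,x(t),u(t),p(t))-\langle\dot p(t),h\rangle\\
&-\langle\nabla_h\mathscr R,\dot x(t)\rangle+\mathscr R_t .
\end{aligned}\tag{5.2}
$$
For $\mathscr R=\frac12\langle h,P(t)h\rangle$, this is exactly the adjoint inequality of [23, Theorem 4.1(i)]. In the case $C^{1,1}$, our $\mathscr R$ is $C^{1,1}$ in $h$ and is $O(|h|^2)$ locally uniformly in $t$. Under the hypotheses of Theorem 5.2, that inequality thus becomes necessary at almost every initial state once such remainders are allowed in place of quadratic forms.

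### 5.3 Counterexamples

In both examples $n=1$, and $a$ is a smooth function that is positive on $(0,1)$, vanishes elsewhere and has integral $1$.

**Example 5.1** (the class $C^{1,1}$ cannot be replaced by $C^2$). Let $U=[-1,1]\times[0,1]$, $\phi=\tanh x$ and $l(y,u_2)=2(y-u_2)^2-y^2$. Put:
$$f=a(t)u_1,\qquad L=a(t)\phi^2+a(t-1)\,l(\phi,u_2)+a(t-2)\,l(-\phi,u_2).$$
The data are $C^\infty$ and satisfy Hypothesis A.1. Since $\min_{u_2}l(y,u_2)=-y|y|$ for $|y|\le1$, we have $V(2,x)=\phi|\phi|$ and $V(1,x)=0$.

Let $t_0=0$ and $|x_0|<1$. The minimizing arc moves to $0$ at full speed, arrives at some $t_1<1$, and stays there. On $(-1,1)$ the function $V(0,x)=\int_0^{|x|}\tanh^2r\,dr$ is $C^2$. So Theorem 5.2 provides a $C^{1,1}$ verification function at $(0,x_0)$.

Let $W$ be any verification function there. By (4.1), $W(t_1,0)=0$. For small $|x|$, one can pass from $(t_1,0)$ to $(1,x)$ by waiting and then moving at full speed, at a cost of at most $|x|^3/3$. One can then pass to $(2,x)$ at cost $-\phi|\phi|$. Hence:
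$$\phi|\phi|-\tfrac13|x|^3\le W(2,x)\le V(2,x)=\phi|\phi| .$$
Thus $W(2,x)=x|x|+O(|x|^3)$, which has no second-order Taylor expansion at $0$. No $C^2$ verification function exists for any $x_0\in(-1,1)$.

This argument uses only arcs in an arbitrarily thin tube about the minimizing arc. The conditions of [23, Theorem 4.1] would give a function that is quadratic in $x$ and satisfies the same inequalities in such a tube. So those conditions fail for all of these minimizing processes.

**Example 5.2** (the graph condition cannot be omitted). Let $U=[-1,1]$, $A(t)=\int_{-\infty}^ta$ and $\psi(t,x)=2A(t-1)\,x\tanh(tx)$. Put $f=0$ and $L=a(t)ux+\psi_t$. The function $\psi$ vanishes for $t\le1$ and increases to $2|x|$ as $t\to\infty$. Hence $V\ge0$, and $V(t,x)=(1+A(t))|x|$ for $t\le1$. In particular, $0$ is a proximal subgradient of $V$ at the origin.

A verification function at the origin would satisfy $W(1,x)-W(0,x)\ge|x|$ and $W(1,0)-W(0,0)\le0$. No differentiable function does so.

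## A Properties of the Value Function

### A.1 Subgradients in the State Variable

**Theorem A.1.** *Under Hypothesis 2.1, if $\xi$ is a subgradient of $V(t_0,\cdot)$ at $x_0$, then $(H(t_0,x_0,-\xi),\xi)$ is a subgradient of $V$ at $z_0$.*

*Proof.* Put $H_0=H(t_0,x_0,-\xi)$ and $G(u)=\langle\xi,f(z_0,u)\rangle+L(z_0,u)$, so that $\min_UG=-H_0$. Let $z=(t,x)$ with $r=|z-z_0|$ small. Every arc through $z$ stays within $O(r)$ of $z_0$ between the times $t$ and $t_0$. Freezing $f$ and $L$ at $z_0$ on this interval therefore causes an error $O(r^2)$.

If $t\ge t_0$, solve backward from $z$ to time $t_0$ with a constant control minimizing $G$, and apply (2.2) to $V$. If $t<t_0$, bound the cost of any admissible process from $z$ below by its cost up to time $t_0$ plus the value at the point reached, and use $G\ge-H_0$. In both cases the subgradient inequality at time $t_0$ gives, for some modulus:
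$$V(z)\ge V(z_0)+\langle\xi,x-x_0\rangle+(t-t_0)H_0-r\,\omega(r).\qquad\square$$

### A.2 Semiconcavity of the Value Function

The following hypothesis is a smooth counterpart of [23, Hypothesis 3.1(i)–(iv)]. The result is standard (compare Bardi and Capuzzo-Dolcetta [1]); we include a proof for time-dependent data.

**Hypothesis A.1.** There are constants $C$ and $\rho>\lambda\ge0$ such that, for $t\ge0$:
$$\|D_xf\|\le\lambda,\qquad|f_t|\le C,\qquad|L|+|\nabla_zL|\le Ce^{-\rho t}.$$
In the case $C^{1,1}$, moreover, $\rho>2\lambda$, and on every half-space $\{t\ge T\}$ with $T\ge0$ the maps $D_zf$ and $\nabla_zL$ are Lipschitz in $z$ of ranks $C$ and $Ce^{-\rho T}$, respectively.

**Theorem A.2.** *Under Hypotheses 2.1 and A.1, $V$ is semiconcave.*

*Proof.* Every process is admissible, so $V=\inf_u\Lambda^u_\infty$, and $V$ is finite. It suffices to show that on compact sets the gradients $\nabla\Lambda^u_\infty$ have a common bound and a common modulus. Since $\Lambda^u_\infty=\Lambda^u_S+\Lambda^{u(S+\cdot)}_\infty\circ\Phi^u_S$, we may work in $\{t>0\}$.

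Choose $\lambda'>\lambda$ with $\lambda'<\rho$, and with $2\lambda'<\rho$ in the case $C^{1,1}$. The first row of $D_zg$ is zero, so the transition matrices of the linearized system over a time $s$ have norm at most $C'e^{\lambda's}$. Hence the integral
$$\nabla\Lambda^u_\infty=\int_0^\infty(D\Phi^u_s)^*\,\nabla_zL(\Phi^u_s,u(s))\,ds$$
converges uniformly in $(z,u)$. The gradients are thus bounded, and equicontinuous on compact sets. This settles the case $C^1$.

In the case $C^{1,1}$, variation of constants shows that $D\Phi^u_s$ is Lipschitz of rank $C''e^{2\lambda's}$. The integrand is then Lipschitz of rank $C'''e^{(2\lambda'-\rho)s}$, which is integrable. □
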